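\documentclass{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{titlesec}
\usepackage{hyperref}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection}{.5em}{}
\titleformat{\subsubsection}[runin]{\normalfont\itshape}{\thesubsubsection}{.5em}{}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\vFDR}{\mathrm{vFDR}}
\newcommand{\gFDR}{\mathrm{gFDR}}
\newcommand{\Sens}{\mathrm{Sens}}
\allowdisplaybreaks

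\title{Sparse-group SLOPE: optimal penalty sequences for bi-level FDR-control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse-group SLOPE (SGS) adds a sorted penalty on groups to a sorted penalty on variables, with the aim of controlling the false discovery rate (FDR) at both levels. In this manuscript, the two existing FDR theorems for SGS under orthogonal designs are shown to be false. They are replaced by finite-sample guarantees that hold for every signal and all group sizes. The new guarantees allow the variable weights to be capped at about $\sqrt{2\log d}$, where $d$ is the largest group size, in place of the $\sqrt{2\log p}$ that SLOPE needs for $p$ variables. For groups of equal size, the resulting thresholds are shown to be the smallest possible in the sparse range, up to absolute constants in their tail probabilities. The new weights attain the sharp detection boundary among all FDR-controlling versions of SGS, and among all selection rules when the groups are not too large. In the latter case, with $s_0$ signals in each active group, they detect effects that are $\sqrt{s_0}$ times smaller than those required by SLOPE, the Benjamini--Hochberg procedure, or the p-filter.
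\end{abstract}

\section{Introduction}
In the linear model $y=\mathbf{X}\beta+\epsilon$, with design $\mathbf{X}\in\R^{n\times p}$ and Gaussian noise $\epsilon$, variable selection asks which entries of $\beta$ differ from zero. The \textit{lasso} \citep{Tibshirani1996} answers by adding an $\ell_1$ penalty to the least squares loss. Since $p$ decisions are made at once, it is natural to ask that the \textit{false discovery rate} (\textit{FDR}) be controlled, as it is by the \textit{Benjamini--Hochberg} (\textit{BH}) procedure \citep{BH1995}. \cite{Bogdan2015} obtained such control with \textit{SLOPE}, whose penalty $J_v(b)=\sum_k v_k|b|_{(k)}$ pairs non-increasing weights with the sorted magnitudes $|b|_{(1)}\ge|b|_{(2)}\ge\cdots$. If the design is orthogonal and the weights are the BH critical values at level $q_v$, the FDR of SLOPE is at most $q_vp_0/p$, where $p_0$ counts the null variables.

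Variables often come in groups, such as genes in pathways, and discoveries are then reported at two levels. The \textit{group lasso} \citep{Yuan2006} selects whole groups, and the \textit{sparse-group lasso} \citep{Simon2013} also selects within them. \textit{Group SLOPE} (\textit{gSLOPE}) applies the sorted penalty to the group norms \citep{Gossmann2015,Brzyski2019}. With weights taken from $\chi$ quantiles, its group FDR under orthogonality is at most $q_gm_0/m$, where $m_0$ of the $m$ groups are null \citep{Brzyski2019}. \cite{Feser2023} added the SLOPE and gSLOPE penalties to form \textit{sparse-group SLOPE} (\textit{SGS}). Their main results, Theorems 1 and 2, state that both bounds survive when each sequence of weights is discounted by a multiple of the other. These sequences and their relaxations remain in use \citep{Feser2025,Feser2026}, and we know of no other FDR guarantee for SGS.

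Bi-level control has also been studied outside penalised regression. The \textit{p-filter} \citep{Barber2017} attains both bounds, but it only ever selects variables that BH selects, so the groups cannot raise its power above that of BH. \cite{Benjamini2014} control the average FDR over the selected groups, and \cite{Heller2018} control the FDR of a group conditionally on its selection. These criteria differ from the overall variable FDR. The multilayer knockoff filter \citep{Katsevich2019} controls both FDRs for more general designs, using knockoff variables and an extra constant factor in the level.

In this manuscript, we study how small the SGS weights can be while both FDRs are controlled under an orthogonal design. The starting point is an exact description of the support of SGS ($\S$\ref{sec:sgs}). It leads to finite-sample bounds on both FDRs ($\S$\ref{sec:theorems}). In $\S$\ref{sec:sequences}, both theorems of \cite{Feser2023} are shown to fail, and valid sequences are constructed whose variable weights stay bounded as the number of groups grows. Their idea of discounting one penalty by the other is therefore sound, and at the leading ranks the discount can be far larger than they proposed. Matching lower bounds follow in $\S$\ref{sec:lower}. These also show that the bound $q_vp_0/p$ leaves almost no room for a discount, so the new sequences aim at the level $q_v$ itself. Finally, $\S$\ref{sec:sensitivity} finds the exact detection boundary of SGS under FDR-control. It exhibits a range of signals in which the new sequences have sensitivity tending to one, whereas that of SLOPE, BH and the p-filter tends to zero.

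\section{Sparse-group SLOPE (SGS)}\label{sec:sgs}
Let $G_1,\dots,G_m$ partition $\{1,\dots,p\}$, with sizes $p_j=|G_j|$ and $d=\max_jp_j$. Fix multipliers $\kappa_j>0$ and put $\kappa=\min_j\kappa_j$. For $b\in\R^p$, write $b^{(j)}$ for its restriction to $G_j$, and define $[b]\in\R^m$ by $[b]_j=\kappa_j\|b^{(j)}\|_2$. Given weights $v_1\ge\dots\ge v_p\ge0$ and $w_1\ge\dots\ge w_m\ge0$, the SGS estimate is
\begin{equation}\label{eq:sgs}
\hat\beta=\argmin_{b\in\R^p}\Big\{\frac12\|y-\mathbf{X}b\|_2^2+\Omega(b)\Big\},\qquad \Omega(b)=J_v(b)+J_w([b]).
\end{equation}
The estimator of \cite{Feser2023} has $\kappa_j=\sqrt{p_j}$. Their mixing parameter $\alpha$ is absorbed into the weights here, so that our $v$ and $w$ are the $\alpha v$ and $(1-\alpha)w$ of their FDR theorems.

\subsection{Support of the solution.}
Suppose that $\mathbf{X}^\top\mathbf{X}=\mathbf{I}_p$, and from now on write $y$ for $\mathbf{X}^\top y$. Then $\hat\beta$ is the unique minimiser of $f(b)=\frac12\|y-b\|_2^2+\Omega(b)$. Let $S=S(y)$ be its support, and let $A(T)$ be the set of groups that meet a set of variables $T$.

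The two penalties interact, because shrinking a group changes the ranks of variables in other groups. In particular, $S$ need not consist of the largest $|y_i|$, and the sorting arguments used for SLOPE do not apply. The support can instead be described through the penalty that remains once a set $T$ has used up the leading weights. For $x$ vanishing on $T$, define
\[
\Omega_T(x)=J_{v_{>|T|}}(x_{T^c})+J_{w_{>|A(T)|}}\big([x]_{A(T)^c}\big),
\]
where $v_{>k}=(v_{k+1},\dots,v_p)$ and $w_{>r}=(w_{r+1},\dots,w_m)$. This is modelled on the contraction of a submodular norm in \cite{Bach2010}.

\begin{definition}
A set $T$ is closed for $y$ if $\langle y,x\rangle\le\Omega_T(x)$ for every $x$ that vanishes on $T$.
\end{definition}

\begin{proposition}\label{prop:closed}
The support $S(y)$ is closed for $y$, and it is contained in every set that is closed for $y$.
\end{proposition}

The following consequences are used throughout. Both results are proved in $\S$\ref{app:sgs}.

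\begin{lemma}\label{lem:support}
Let $S=S(y)$, $k=|S|$ and $r=|A(S)|$.
\begin{itemize}
\item[(a)] If $|y_i|\le|y'_i|$ for all $i$, then $S(y)\subseteq S(y')$.
\item[(b)] If $|y'_i|\ge|y_i|$ on $S$ and $|y'_i|\le|y_i|$ off $S$, then $S(y')=S$. Consequently, if $y$ and $y'$ agree outside a set $C$ and $S(y)\cap C=S(y')\cap C$, then $S(y)=S(y')$.
\item[(c)] Every $i\in S$ has $|y_i|>v_k$. Every $j\in A(S)$ has
\[
\sum_{i\in S\cap G_j}(|y_i|-v_k)^2>\kappa_j^2w_r^2\qquad\text{and}\qquad\|y^{(j)}\|_2>v_k+\kappa_jw_r.
\]
\item[(d)] Let $i\in G_j\setminus S$. Then $|y_i|\le v_{k+1}$ if $j\in A(S)$, and $|y_i|\le v_{k+1}+\kappa_jw_{r+1}$ otherwise.
\end{itemize}
\end{lemma}

Parts (c) and (d) identify two thresholds. A variable joins a selected group at about $v_k$, and on its own it opens a new group at about $v_k+\kappa_jw_r$.

\section{FDR-control}\label{sec:fdr}
The setting is that of \cite{Feser2023}. Theorem \ref{thm:var} treats the variables and Theorem \ref{thm:grp} the groups. All results of this section are proved in $\S$\ref{app:fdr}.

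\begin{problem}\label{prob}
The design is orthogonal and the noise variance is known and scaled to one, so that $y\sim\mathcal{N}(\beta,\mathbf{I}_p)$. A variable $i$ is null if $\beta_i=0$, and a group $j$ is null if $\beta^{(j)}=0$. There are $p_0$ null variables and $m_0$ null groups. Let $R^v=|S|$ and $R^g=|A(S)|$, and let $V^v$ and $V^g$ count the null members of $S$ and $A(S)$. Choose the weights so as to bound, for every $\beta\in\R^p$,
\[
\vFDR=\E\left[\frac{V^v}{\max(R^v,1)}\right]\qquad\text{and}\qquad\gFDR=\E\left[\frac{V^g}{\max(R^g,1)}\right].
\]
\end{problem}

Let $Z$ be a standard Gaussian variable with density $\phi$. We write
\[
Q(x)=\Prob(|Z|>x),\qquad \eta(x)=6\phi(x)/x.
\]
In this notation, the BH sequence at level $q$ is $Q^{-1}(qk/p)$, $k=1,\dots,p$.

\subsection{FDR theorems.}\label{sec:theorems}
The first theorem allows the leading variable weights to fall below the BH sequence, provided that they are equal and that the group weights make up the difference.

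\begin{theorem}\label{thm:var}
In Problem \ref{prob}, let $q\in(0,1)$ and $a=v_1>0$. Assume that each rank $k\in\{1,\dots,p\}$ satisfies at least one of
\begin{itemize}
\item[(V1)] $Q(v_k)\le qk/p$;
\item[(V2)] $v_k=a$ and $Q(a+\kappa w_{\min(k,m)})\le qk/p$.
\end{itemize}
Then, for every $\beta$,
\begin{equation}\label{eq:varbound}
\vFDR\le q\frac{p_0}{p}+\Big(2+\frac{3}{a^2}\Big)(d-1)\,Q(a).
\end{equation}
If moreover (V1) holds for all $k\ge2$, then $\vFDR\le qp_0/p$.
\end{theorem}

The last term of (\ref{eq:varbound}) does not involve the number of groups. This is not a direct consequence of a Bonferroni correction within the selected groups, since the null variables of a group help to select it and are then no longer standard Gaussian. The proof shows that, once lone null variables are accounted for by the first term, this bias costs only a constant factor, uniformly in $\beta$.

\begin{theorem}\label{thm:grp}
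In Problem \ref{prob}, let $q_g\in(0,1)$, let $D_r$ be the total size of the $r$ largest groups, and put $\ell_{j,r}=v_{D_r}+\kappa_jw_r$. Assume that each group $j$ satisfies at least one of
\begin{itemize}
\item[(G1)] $\Prob(\chi_{p_j}>\ell_{j,r})\le q_gr/m$ for $r=1,\dots,m$;
\item[(G2)] $v_p>0$ and $N_j\,Q(\ell_{j,r})\le q_gr/m$ for $r=1,\dots,m$, where $N_j=\{(1+\eta(v_p))^{p_j}-1\}/\eta(v_p)$.
\end{itemize}
Then $\gFDR\le q_gm_0/m$ for every $\beta$.
\end{theorem}

Taking $w=0$ in Theorem \ref{thm:var} recovers the SLOPE bound of \cite{Bogdan2015}. Taking $v=0$ in Theorem \ref{thm:grp} recovers the gSLOPE bound of \cite{Brzyski2019} for orthonormal columns. Together, (V1) and (G1) give both of the bounds $q_vp_0/p$ and $q_gm_0/m$ when $v$ is the BH sequence, even if the $r$th gSLOPE threshold is lowered by as much as $v_{D_r}$. This covers the undiscounted pair of sequences, called SGS Double in \cite{Feser2023}.

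\subsection{Penalty sequences.}\label{sec:sequences}
We first examine the published sequences and then construct new ones.

\subsubsection{Existing sequences.}
In the scaling of (\ref{eq:sgs}), the sequences in Theorems 1 and 2 of \cite{Feser2023} are
\begin{equation}\label{eq:old}
v_k^{\max}=Q^{-1}\Big(\frac{q_vk}{p}\Big)-\frac13\min_j\hat a_jw_j,\qquad
w_r^{\max}=\max_j\frac{F_{\mathrm{FN}}^{-1}(1-q_gr/m)-\sum_{l\in G_j}v_l}{p_j}.
\end{equation}
Here $\hat a_j$ is the number of active variables in group $j$, or an estimate of it, and the sum contains $p_j$ of the variable weights. The function $F_{\mathrm{FN}}$ may be read as the distribution function of $|Z|$ or of a sum of $p_j$ independent copies of $|Z|$. The next result holds under each of these readings.

\begin{proposition}\label{prop:false}
Let all groups have size $d\ge2$, with $\kappa_j=\sqrt d$, and let $w_m>0$.
\begin{itemize}
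\item[(i)] If $v=v^{\max}$ and every $\hat a_j$ is positive, then $\vFDR>q_vp_0/p$ for some $\beta$ with $p_0=1$.
\item[(ii)] If $w=w^{\max}$, then $\gFDR>q_gm_0/m$ for some $\beta$ with $m_0=1$.
\end{itemize}
\end{proposition}

The failure can be large. Take the even-group configuration of \cite{Feser2023}, which has $m=200$, $d=5$, $\alpha=0.6$, $\hat a_j=3$ and $q_v=q_g=0.1$, and use $v^{\max}$ with $1-\alpha$ times the gSLOPE sequence. With three sufficiently strong signals in every group, the vFDR exceeds $0.106$, against a claimed bound of $0.04$. With one such signal in every group it exceeds $0.22$, against $0.08$ ($\S$\ref{app:false}). Their simulations activate fewer than half of the groups and do not reach these cases. Both of their proofs rely on Bound (i) of their Lemma 7, according to which lowering one entry of a positive vector $x\in\R^d$ by a small amount $h$ lowers $\|x\|_2$ by at least $h/(3\sqrt d)$. This fails when another entry of $x$ is large.

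\subsubsection{Capped sequences.}
Let $d\ge2$ and $q_v,q_g\in(0,1/2]$. Choose a fraction $\theta\in(0,1/2]$ of the level $q_v$ to spend on the last term of (\ref{eq:varbound}), and set
\[
q=(1-\theta)q_v,\qquad a=Q^{-1}\Big(\frac{\theta q_v}{3d}\Big).
\]
Choose also a floor $\underline a\in(0,a]$, and let $N=\{(1+\eta(\underline a))^d-1\}/\eta(\underline a)$. The \textit{capped sequences} are
\begin{align}
v_k^{\mathrm{cap}}&=\max\Big\{\underline a,\ \min\Big\{a,\ Q^{-1}\Big(\frac{qk}{p}\Big)\Big\}\Big\},\label{eq:vcap}\\
w_r^{\mathrm{cap}}&=\frac1\kappa\max_{r\le h\le m}\max\Big\{0,\ Q^{-1}\Big(\frac{qh}{p}\Big)-a,\ Q^{-1}\Big(\frac{q_gh}{Nm}\Big)-v^{\mathrm{cap}}_{D_h}\Big\}.\label{eq:wcap}
\end{align}
A low floor retains the adaptivity of SLOPE to dense signals, while a high floor permits smaller group weights. For sparse signals there is a simpler choice. With $q_*=\min(q_v,q_g)$, the \textit{flat sequences} are
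\begin{equation}\label{eq:flat}
v_k^{\mathrm{flat}}=a=Q^{-1}\Big(\frac{q_v}{6d}\Big),\qquad
w_r^{\mathrm{flat}}=\frac1\kappa\Big(Q^{-1}\Big(\frac{q_*r}{2md}\Big)-a\Big)_+.
\end{equation}

\begin{corollary}\label{cor:cap}
With the capped or the flat sequences, SGS has $\vFDR\le q_v$ and $\gFDR\le q_gm_0/m$ for every $\beta$.
\end{corollary}

Neither pair involves an unknown quantity, and the groups may have different sizes. For $d=5$ and $q_v=0.1$, the flat variable weight is $2.94$ for every $p$. The first BH weight is $3.89$ for $p=10^3$ and $5.33$ for $p=10^6$. When it is paired with the gSLOPE sequence, $v_1^{\max}$ is the BH weight minus a constant, and so it also diverges.

\subsection{Lower bounds.}\label{sec:lower}
The next theorem applies to all non-increasing weights. Write $\bar q_v=q_v/(1-q_v)$ and $\bar q_g=q_g/(1-q_g)$.

\begin{theorem}\label{thm:lower}
In Problem \ref{prob}, let all groups have size $d\ge2$ and multiplier $\kappa$, and let $q_v,q_g\in(0,1)$. The following hold for $2\le k\le p$ and $1\le r\le m$.
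\begin{itemize}
\item[(i)] If $\vFDR\le q_vp_0/p$ for every $\beta$, then $Q(v_k)\le\bar q_vk/p$.
\item[(ii)] If $\vFDR\le q_v$ for every $\beta$, then
\[
Q(v_k)\le\frac{\bar q_vk}{d\min(k-1,m)-k+1}\qquad\text{and}\qquad Q(v_r+\kappa w_r)\le\frac{\bar q_vr}{p-r+1}.
\]
\item[(iii)] If $\gFDR\le q_g$ for every $\beta$, then $1-\{1-Q(v_{(r-1)d+1}+\kappa w_r)\}^d\le\bar q_gr/(m-r+1)$.
\end{itemize}
In particular, weights that control the two FDRs at levels $q_v,q_g\le1/2$ satisfy
\begin{equation}\label{eq:necessary}
Q(v_k)\le\frac{8q_v\max(k,m)}{p}\quad(1\le k\le p/2),\qquad
Q(v_r+\kappa w_r)\le\frac{4q_*r}{p}\quad(1\le r\le m/4).
\end{equation}
If only the vFDR is controlled, (\ref{eq:necessary}) holds with $q_v$ in place of $q_*$.
\end{theorem}

Part (i) nearly settles when the bound $q_vp_0/p$ holds. The BH sequence at level $q_v$ is sufficient. From the second rank on, the BH sequence at level $q_v/(1-q_v)$ is necessary, however large the group weights are.

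For control at level $q_v$, the flat sequences have
\begin{equation}\label{eq:flattails}
Q(v_k^{\mathrm{flat}})=\frac{q_vm}{6p},\qquad
Q(v_r^{\mathrm{flat}}+\kappa w_r^{\mathrm{flat}})=\min\Big\{\frac{q_vm}{6p},\frac{q_*r}{2p}\Big\}\ge\frac{q_*r}{6p}.
\end{equation}
They therefore attain both limits in (\ref{eq:necessary}) at once, for $k\le m$ and $r\le m/4$, up to absolute constants. The capped variable sequence with $\theta=1/2$ and $\underline a=Q^{-1}(q_v/2)$ has $Q(v_k^{\mathrm{cap}})\ge q_v\max(k,m)/(6p)$, and attains the first limit for all $k\le p/2$.

\section{Sensitivity study}\label{sec:sensitivity}
The gain in power from the smaller weights can be computed exactly to first order.

\subsection{Signal class.}
Let all groups have size $d\ge\max(2,s_0)$ and the same multiplier. Let $\Theta$ be the set of vectors $\beta$ with exactly $s\ge1$ active groups, each containing exactly $s_0\ge1$ non-zero entries. The \textit{sensitivity} of a selection rule, $\Sens$, is the expected fraction of these $ss_0$ variables that it selects. We fix $s_0$ and $q_v,q_g\in(0,1/2]$ and let $m/s\to\infty$, with $s$ and $d$ free to vary. Define
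\[
L=\sqrt{2\log(p/s)},\qquad L_0=\sqrt{2\log d},\qquad \mu^*=L_0+\frac{L-L_0}{\sqrt{s_0}}.
\]

\subsection{Results.}
The following theorem is proved in $\S$\ref{app:sensitivity}.

\begin{theorem}\label{thm:sens}
Fix $\varepsilon\in(0,1)$. In parts (i), (ii) and (iv), let $\beta\in\Theta$. The limits are uniform over the stated vectors.
\begin{itemize}
\item[(i)] If every non-zero $|\beta_i|$ is at least $(1+\varepsilon)\mu^*$, then SGS with the flat sequences has $\Sens\to1$.
\item[(ii)] If every $|\beta_i|$ is at most $(1-\varepsilon)\mu^*$, then SGS has $\Sens\le q_v+o(1)$ for any weights that keep $\vFDR\le q_v$ on all of $\R^p$.
\item[(iii)] Suppose that $\log d=o(\log(m/s))$. For every selection rule there is a $\beta\in\Theta$, with non-zero entries equal to $(1-\varepsilon)\mu^*$, at which $\Sens\le\vFDR+o(1)$.
\item[(iv)] If every $|\beta_i|$ is at most $(1-\varepsilon)L$, then BH at any level up to $1/2$ has $\Sens\to0$.
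\end{itemize}
\end{theorem}

Thus $\mu^*$ is the detection boundary of SGS for every group size, and the flat sequences attain it without knowledge of $s$ or $s_0$. When $\log d=o(\log(m/s))$, no FDR-controlling rule has a lower boundary, and $\mu^*\sim L/\sqrt{s_0}$.

Part (iv) extends to any rule whose selected variables all satisfy $Q(|y_i|)\le R^v/(2p)$, since such a rule selects a subset of what BH selects at level $1/2$. This includes SLOPE with the BH sequence and the p-filter of \cite{Barber2017}. By Lemma \ref{lem:support}(c), Theorem \ref{thm:lower}(i) and $v_1\ge v_2$, it also includes every version of SGS that obeys the bound $q_vp_0/p$ with $q_v\le1/5$. For effects between $(1+\varepsilon)\mu^*$ and $(1-\varepsilon)L$, all of these rules find a vanishing fraction of the signals, while the flat sequences find almost all of them.

For $s_0=1$, the boundary is the usual $\sqrt{2\log(p/s)}$, which is studied in finer detail by \cite{Abraham2024}. Related recovery conditions under group and double sparsity, without an FDR constraint, are given by \cite{Butucea2023} and \cite{Liu2025}.

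\section{Discussion}
This manuscript gives finite-sample bi-level FDR-control for SGS and shows how the work should be divided between its two penalties. The variable weights need only account for the multiplicity within one group, and the group weights account for the number of groups. With this division, several moderate signals in a group can be selected together although none of them passes the BH threshold. Only the weights change, so existing algorithms for fitting SGS can be used as they are.

The results have limits. Like the theorems they replace, they assume an orthogonal design and a known noise level. The optimality statements are for groups of equal size, and the finite-sample ones hold up to constants. The comparison in Theorem \ref{thm:sens}(iv) does not cover knockoff methods or procedures that learn hypothesis weights from the data, although part (iii) applies to them. It remains open whether the requirement $v_k=v_1$ in (V2) can be dropped. By Theorem \ref{thm:sens}(ii), doing so would not move the detection boundary.

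\newpage
\appendix
\section{Definitions}
The sample size plays no further role, and $n$ now denotes a generic count. The standard Gaussian distribution function is $\Phi$. The function $\eta$ is decreasing on $(0,\infty)$. We use the standard tail estimates
\begin{align}
&3Q(a)\le\eta(a)\le3(1+a^{-2})Q(a)&&\text{for }a>0,\label{eq:mills}\\
&Q(a+x)\le Q(a)e^{-x^2/2}&&\text{for }a,x\ge0,\label{eq:shift}\\
&Q^{-1}(u)=\sqrt{2\log(1/u)}+O(1)&&\text{uniformly in }u\in(0,1].\label{eq:quantile}
\end{align}

\section{Sparse-group SLOPE (SGS)}\label{app:sgs}
\begin{proof}[Proof of Proposition \ref{prop:closed}]
Let $x$ vanish on $S$ and let $h>0$ be small. In $\hat\beta+hx$, the variables outside $S$ rank below those in $S$, and the groups outside $A(S)$ rank below those in $A(S)$. Since $x$ and $\hat\beta$ have disjoint supports, $[\hat\beta+hx]_j=[\hat\beta]_j+O(h^2)$ for $j\in A(S)$. As $J_w$ is Lipschitz,
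\[
0\le f(\hat\beta+hx)-f(\hat\beta)=h\{\Omega_S(x)-\langle y,x\rangle\}+O(h^2).
\]
Hence $S$ is closed.

Now let $T$ be any set, and let $x$ be $\hat\beta$ with the entries in $T$ replaced by zero. We claim that
\begin{equation}\label{eq:key}
\langle y,x\rangle\ge\Omega_T(x)+\|x\|_2^2.
\end{equation}
If $T$ is closed, this forces $x=0$, so that $S\subseteq T$ as required.

To prove (\ref{eq:key}), take $h\in(0,1)$ and a non-negative vector $c$. Let $c^h$ be $c$ with the entries outside $T$ multiplied by $1-h$, and let $\sigma(i)$ be the rank of $i$ in a decreasing ordering of $c^h$. This ordering also sorts $c_{T^c}$, and the $l$th element of $T^c$ in it has rank at most $|T|+l$. By the rearrangement inequality,
\[
J_v(c)\ge\sum_iv_{\sigma(i)}c_i=J_v(c^h)+h\sum_{i\notin T}v_{\sigma(i)}c_i\ge J_v(c^h)+hJ_{v_{>|T|}}(c_{T^c}).
\]
Apply this to $c=|\hat\beta|$, for which $c^h=|\hat\beta-hx|$. Apply it also to $c=[\hat\beta]$, with $w$ and $A(T)$ in place of $v$ and $T$. In that case $c^h\ge[\hat\beta-hx]$ entrywise, and $c$ agrees with $[x]$ outside $A(T)$. Since $J_w$ is monotone on non-negative vectors, adding the two inequalities gives $\Omega(\hat\beta-hx)\le\Omega(\hat\beta)-h\Omega_T(x)$. Using $\langle\hat\beta,x\rangle=\|x\|_2^2$, we obtain
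\[
0\le f(\hat\beta-hx)-f(\hat\beta)\le h\{\langle y,x\rangle-\|x\|_2^2-\Omega_T(x)\}+\tfrac12h^2\|x\|_2^2.
\]
Dividing by $h$ and letting $h\to0$ proves (\ref{eq:key}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:support}]
The value $\Omega_T(x)$ depends only on the magnitudes $|x_i|$. Hence $T$ is closed for $y$ exactly when $\sum_{i\notin T}|y_i|x_i\le\Omega_T(x)$ for all $x\ge0$ that vanish on $T$.

(a) The set $S(y')$ is closed for $y'$, and hence for $y$. So it contains $S(y)$.

(b) Let $\tilde y$ equal $y$ on $S$ and $y'$ off $S$. By (a), $S(\tilde y)\subseteq S$. The objectives for $y$ and $\tilde y$ differ by a constant on the vectors supported in $S$, and both minimisers are such vectors. So the minimisers coincide and $S(\tilde y)=S$. By (a), $S\subseteq S(y')$. Conversely, $S$ is closed for $y'$, so $S(y')\subseteq S$. For the second statement, define $y''$ to have entries $\max(|y_i|,|y'_i|)$ on $S\cap C$, entries $0$ on $C\setminus S$, and the common entries outside $C$. The first statement gives $S(y)=S(y'')=S(y')$.

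(c) With $T=S\setminus\{i\}$, (\ref{eq:key}) gives $|y_i||\hat\beta_i|>v_k|\hat\beta_i|$. With $T=S\setminus G_j$, the vector $x$ has support $S\cap G_j$ and $|A(T)|=r-1$. So (\ref{eq:key}) gives
\[
\langle y,x\rangle>v_k\|x\|_1+\kappa_jw_r\|x\|_2.
\]
Moving $v_k\|x\|_1$ to the left and applying the Cauchy--Schwarz inequality gives the first group inequality. Using $\|x\|_1\ge\|x\|_2$ and $\langle y,x\rangle\le\|y^{(j)}\|_2\|x\|_2$ gives the second.

(d) Test the closedness of $S$ with $x$ equal to plus or minus the $i$th unit vector.
\end{proof}

\section{FDR-control}\label{app:fdr}
\subsection{Variable FDR proof.}
As in \cite{Bogdan2015}, the FDR is split into one term for each null variable, and the number of selections is fixed by conditioning.

\begin{proof}[Proof of Theorem \ref{thm:var}]
Write $\zeta_l=(|y_l|-a)_+$. Let $S^\circ=S^\circ(y)$ be the support obtained when every variable weight is raised to $a$ and $w$ is unchanged. Two lemmas are needed, and they are proved in $\S$\ref{app:lemmas}.

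\begin{lemma}\label{lem:constant}
Fix a group $j$ and the entries of $y$ outside $G_j$. There are $r^\circ\in\{1,\dots,m\}$ and $\tau\ge\kappa_jw_{r^\circ}$ with the following property. If $\|\zeta^{(j)}\|_2\le\tau$, then $S^\circ\cap G_j=\emptyset$. If $\|\zeta^{(j)}\|_2>\tau$, then $S^\circ\cap G_j=\{l\in G_j:\zeta_l>0\}$ and $|A(S^\circ)|=r^\circ$.
\end{lemma}

\begin{lemma}\label{lem:tail}
Let $a>0$ and $K=\eta(a)/Q(a)$. Let $P_\mu$ be the law of $|Z+\mu|-a$ conditioned to be positive. Take $n\ge1$, real numbers $\mu_1,\dots,\mu_n$, and independent variables $\xi\sim P_0$ and $\xi_l\sim P_{\mu_l}$. Put $U=(\xi_1^2+\dots+\xi_n^2)^{1/2}$. Then, for every $t\ge0$,
\begin{align}
\Prob(\xi^2+U^2>t^2)&\le K\,\Prob(U>t),\label{eq:tail1}\\
\Prob(\xi^2+U^2>t^2)&\le\Prob(\xi>t)+n(K-1)\,\Prob(U>t).\label{eq:tail2}
\end{align}
\end{lemma}

\textit{Conditioning.} Fix a null variable $i\in G_j$, and let $B=\{l\in G_j\setminus\{i\}:\zeta_l>0\}$. Let $\F$ be generated by $B$ and the entries $y_l$ with $l\notin B\cup\{i\}$. Given $\F$, the variables $y_i\sim\mathcal{N}(0,1)$ and $\zeta_l\sim P_{\beta_l}$, $l\in B$, are independent.

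Let $y'$ be $y$ with its $i$th entry replaced by $\max(|y_i|,\,a+\kappa_jw_1+1)$, and put $T=S(y')$ and $k=|T|$. By Lemma \ref{lem:support}(d), $T$ contains $i$, and therefore also $B$. By Lemma \ref{lem:support}(b) with $C=B\cup\{i\}$, the set $T$ is $\F$-measurable. The same part shows that $S(y)=T$ whenever $i\in S(y)$. Hence
\[
\Delta_i:=\E\left[\frac{\one\{i\in S\}}{\max(R^v,1)}\;\middle|\;\F\right]=\frac{\Prob(i\in S\mid\F)}{k},
\]
and the vFDR is the sum of $\E\Delta_i$ over the null variables.

\textit{Ranks satisfying (V1).} By Lemma \ref{lem:support}(c), $i\in S$ implies $|y_i|>v_k$. So $\Delta_i\le Q(v_k)/k\le q/p$.

\textit{Other ranks.} Here (V2) holds, so $v_1=\dots=v_k=a$. The penalty that defines $S^\circ$ is at least $\Omega$, and it equals $\Omega$ on vectors with at most $k$ non-zero entries. An SGS solution with $k$ non-zero entries therefore also minimises the objective with raised weights. It follows that $S^\circ(y')=T$, and that $i\in S(y)$ implies $i\in S^\circ(y)$.

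Take $\tau$ and $r^\circ$ from Lemma \ref{lem:constant}. Both are $\F$-measurable. Since $r^\circ=|A(T)|\le\min(k,m)$, we have $\tau\ge\kappa w_{\min(k,m)}$, and (V2) gives $Q(a+\tau)\le qk/p$. Put $U=(\sum_{l\in B}\zeta_l^2)^{1/2}$. By Lemma \ref{lem:constant} and (\ref{eq:tail2}),
\begin{align}
\Prob(i\in S\mid\F)&\le\Prob(\zeta_i>0,\ \zeta_i^2+U^2>\tau^2\mid\F)\notag\\
&\le Q(a+\tau)+\{\eta(a)-Q(a)\}\,|B|\,\Prob(U>\tau\mid\F).\label{eq:split}
\end{align}
If $B$ is empty, the second inequality is an equality.

On the event $U>\tau$, Lemma \ref{lem:constant} gives $B=(S^\circ\cap G_j)\setminus\{i\}$. Also $S^\circ(y)\subseteq S^\circ(y')=T$ by Lemma \ref{lem:support}(a), so $k\ge\max(|S^\circ|,1)$. Thus
\[
\frac{|B|\,\one\{U>\tau\}}{k}\le W_i:=\frac{|(S^\circ\cap G_j)\setminus\{i\}|}{\max(|S^\circ|,1)}.
\]

\textit{Summation.} In both cases, $\Delta_i\le q/p+\{\eta(a)-Q(a)\}\,\E[W_i\mid\F]$. Defining $W_i$ by the same formula for every variable, we have
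\[
\sum_{i=1}^pW_i=\sum_{j=1}^m\frac{(p_j-1)\,|S^\circ\cap G_j|}{\max(|S^\circ|,1)}\le d-1.
\]
Therefore $\vFDR\le qp_0/p+(d-1)\{\eta(a)-Q(a)\}$, and (\ref{eq:mills}) gives (\ref{eq:varbound}). If (V1) holds for all $k\ge2$, the second case arises only for $k=1$. Then $B$ is empty, and (\ref{eq:split}) gives $\Delta_i\le q/p$.
\end{proof}

\subsubsection{Lemma proofs.}\label{app:lemmas}
The first proof uses the soft-thresholding reduction familiar from the sparse-group lasso \citep{Jenatton2011,Simon2013}. Lemma \ref{lem:tail} is in the spirit of Kesten's bound for sums of heavy-tailed variables \citep[see][]{Foss2013}, but its constant is explicit and uniform in the means.

\begin{proof}[Proof of Lemma \ref{lem:constant}]
Let $b\in\R^p$ have group norms $c_h=\|b^{(h)}\|_2$. By the Cauchy--Schwarz inequality, $\langle y,b\rangle-a\|b\|_1\le\sum_hc_h\|\zeta^{(h)}\|_2$. The objective with raised weights, less the constant $\frac12\|y\|_2^2$, is therefore at least
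\[
\Psi(c)=\sum_{h=1}^m\Big(\frac12c_h^2-c_h\|\zeta^{(h)}\|_2\Big)+J_w(\kappa_1c_1,\dots,\kappa_mc_m).
\]
Let $c^*$ be the unique minimiser of $\Psi$ on $[0,\infty)^m$. It has $c^*_h=0$ whenever $\zeta^{(h)}=0$. The value $\Psi(c^*)$ is attained by taking $b^{(h)}=0$ in those groups and $b_l=\sign(y_l)\,c_h^*\,\zeta_l/\|\zeta^{(h)}\|_2$, $l\in G_h$, in the others. So this $b$ is the solution. Hence $A(S^\circ)$ depends on $y$ only through the norms $\|\zeta^{(h)}\|_2$, and a selected group contributes exactly its variables with $\zeta_l>0$.

It now suffices to consider $y^{(j)}=(a+u,0,\dots,0)$ with $u\ge0$. The set of $u$ for which group $j$ is selected excludes zero. It contains all large $u$ by Lemma \ref{lem:support}(d), it is upward closed by Lemma \ref{lem:support}(a), and it is open because a proximal mapping is continuous. So it equals $(\tau,\infty)$ for some $\tau\ge0$. On this interval the number of selected groups is a constant $r^\circ$ by Lemma \ref{lem:support}(b), and $u>\kappa_jw_{r^\circ}$ by Lemma \ref{lem:support}(c). Hence $\tau\ge\kappa_jw_{r^\circ}$.
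\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
\textit{Two null terms.} The density of $P_0$ is $He^{-ax-x^2/2}$ for $x>0$, where $H=2\phi(a)/Q(a)$. Let $\xi'$ be an independent copy of $\xi$. In polar coordinates, the density of $(\xi^2+\xi'^2)^{1/2}$ at $x$ is
\[
He^{-ax-x^2/2}\cdot\frac Ha\,\psi(ax),\qquad\text{where }\ \psi(c)=c\int_0^{\pi/2}e^{-c(\cos\vartheta+\sin\vartheta-1)}\,d\vartheta.
\]
Use the symmetry about $\pi/4$ and substitute $u=\cos\vartheta+\sin\vartheta-1$. With $g(u)=(1-2u-u^2)^{1/2}\le1$ and the bound $ce^{-cu}\le1/(eu)$, this gives
\[
\psi(c)=2\int_0^{\sqrt2-1}\frac{ce^{-cu}}{g(u)}\,du\le2+\frac2e\int_0^{\sqrt2-1}\Big(\frac1{g(u)}-1\Big)\frac{du}{u}=2+\frac2e\log(2+\sqrt2)<3.
\]
The last integrand has the antiderivative $-\log(1-u+g(u))$. Since $3H/a=K$, integrating the density yields
\begin{equation}\label{eq:twonull}
\Prob(\xi^2+\xi'^2>t^2)\le K\,\Prob(\xi>t).
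\end{equation}

\textit{One general term.} Let $M_\mu(x)=P_\mu((x,\infty))$. The density of $P_\mu$ with respect to $P_0$ is proportional to $\cosh(\mu(a+x))$, which is non-decreasing in $x\ge0$. The ratio $M_\mu(x)/M_0(x)$ is the $P_0$-average of this density over $(x,\infty)$. So the ratio is non-decreasing, and it equals one at zero. With $\mu=\mu_1$, it follows that
\begin{align*}
\Prob(\xi\le t,\ \xi^2+\xi_1^2>t^2)&=\E\Big[\one\{\xi\le t\}\,M_\mu\big(\sqrt{t^2-\xi^2}\big)\Big]\\
&\le\frac{M_\mu(t)}{M_0(t)}\,\E\Big[\one\{\xi\le t\}\,M_0\big(\sqrt{t^2-\xi^2}\big)\Big]\\
&=\frac{M_\mu(t)}{M_0(t)}\big\{\Prob(\xi^2+\xi'^2>t^2)-M_0(t)\big\}\le(K-1)M_\mu(t),
\end{align*}
by (\ref{eq:twonull}). This proves (\ref{eq:tail2}) for $n=1$. Since $M_0\le M_\mu$, it also proves (\ref{eq:tail1}) for $n=1$.

\textit{Several general terms.} For $n\ge2$, condition on $c=\xi_2^2+\dots+\xi_n^2$ and apply the case $n=1$ of (\ref{eq:tail1}) with $(t^2-c)_+$ in place of $t^2$. Averaging over $c$ gives (\ref{eq:tail1}). By (\ref{eq:mills}) we have $K\ge3$, so $K\le n(K-1)$ and (\ref{eq:tail2}) follows.
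\end{proof}

\subsection{Group FDR proof.}
Under (G1), the proof combines a threshold condition with monotonicity, in the manner of \cite{Blanchard2008}. Under (G2), it uses Lemma \ref{lem:tail}.

\begin{proof}[Proof of Theorem \ref{thm:grp}]
Fix a null group $j$ and condition on the entries of $y$ outside $G_j$. It suffices to show that
\begin{equation}\label{eq:onegroup}
\E\left[\frac{\one\{j\in A(S)\}}{\max(R^g,1)}\right]\le\frac{q_g}{m}.
\end{equation}
If $R^g=r\ge1$, then $R^v\le D_r$, and so $v_{R^v}\ge v_{D_r}$.

\textit{Under (G1).} Condition also on the direction of $y^{(j)}$. The radius $\rho=\|y^{(j)}\|_2$ then has the $\chi_{p_j}$ distribution, and $R^g$ is non-decreasing in $\rho$ by Lemma \ref{lem:support}(a). Among the radii at which $j$ is selected, let $\rho_*$ be one that minimises $R^g$, and call the minimum $r$. If $j$ is selected at $\rho$, then it is selected at $\min(\rho,\rho_*)$, where $R^g=r$. Lemma \ref{lem:support}(c) then gives $\rho\ge\min(\rho,\rho_*)>\ell_{j,r}$. The conditional expectation in (\ref{eq:onegroup}) is therefore at most $\Prob(\chi_{p_j}>\ell_{j,r})/r\le q_g/m$.

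\textit{Under (G2).} Let $I\subseteq G_j$ be a possible value of $S\cap G_j$, of size $n\ge1$. By Lemma \ref{lem:support}(b), $S$ is constant on the event $\{S\cap G_j=I\}$, so $R^g$ takes a single value $r$ there. Put $u=v_{D_r}\ge v_p$ and $t=\kappa_jw_r$. By Lemma \ref{lem:support}(c), the event implies that $|y_i|>u$ for all $i\in I$ and that $\sum_{i\in I}(|y_i|-u)^2>t^2$. Applying (\ref{eq:tail1}) $n-1$ times, with $a=u$ and zero means, gives
\[
\frac{\Prob(S\cap G_j=I)}{r}\le\frac{Q(u)^n}{r}\Big(\frac{\eta(u)}{Q(u)}\Big)^{n-1}\frac{Q(u+t)}{Q(u)}=\eta(u)^{n-1}\frac{Q(\ell_{j,r})}{r}\le\eta(v_p)^{n-1}\frac{q_g}{mN_j}.
\]
Summing over $I$ proves (\ref{eq:onegroup}), because $\sum_{n=1}^{p_j}\binom{p_j}{n}\eta(v_p)^{n-1}=N_j$.
\end{proof}

\subsection{Choice of penalty sequences.}
We verify the hypotheses of the two theorems.

\begin{proof}[Proof of Corollary \ref{cor:cap}]
The sequences (\ref{eq:vcap}) and (\ref{eq:wcap}) are non-negative and non-increasing. Since $v_p\ge\underline a$ and $p_j\le d$, we have $N_j\le N$. So (G2) holds by construction, which gives the group bound.

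If (V1) holds at every rank, then $\vFDR\le q\le q_v$. Suppose that it fails at $k$. Then $Q^{-1}(qk/p)>a$, so $v_1=v_k=a$ and $k<\theta q_vp/(3dq)\le m$. By (\ref{eq:wcap}), $a+\kappa w_k\ge Q^{-1}(qk/p)$, so (V2) holds. As $Q(a)\le1/24<Q(2)$, we have $a>2$. Theorem \ref{thm:var} then gives $\vFDR\le q+3dQ(a)=q_v$.

For the flat sequences, take $\theta=1/2$ and $\underline a=a$, so that $v^{\mathrm{cap}}=v^{\mathrm{flat}}$. By (\ref{eq:mills}), $\eta(a)\le4Q(a)\le1/(3d)$. Hence $N\le d(1+\eta(a))^{d-1}\le de^{1/3}<2d$. Together with $p\le md$, this shows that $w^{\mathrm{flat}}\ge w^{\mathrm{cap}}$ entrywise. The hypotheses of both theorems are preserved when $w$ increases.
\end{proof}

\subsection{Lower bounds.}
To \textit{saturate} a set $C$ means to put $\beta_i=M$ on $C$ and let $M\to\infty$. With probability tending to one, $|y_i|>v_1+\kappa w_1$ for all $i\in C$, and then $C\subseteq S$ by Lemma \ref{lem:support}(d). This event is independent of the other entries of $y$, and the arguments below take place on it.

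If $W\sim\mathrm{Bin}(n,u)$, $W'\sim\mathrm{Bin}(n-1,u)$ and $k\ge1$, then Jensen's inequality gives
\begin{equation}\label{eq:binomial}
\E\left[\frac{W}{\max(k-1+W,1)}\right]=nu\,\E\left[\frac{1}{k+W'}\right]\ge\frac{nu}{k+nu}.
\end{equation}
If the left side is at most $q<1$, it follows that $u\le\frac{q}{1-q}\cdot\frac kn$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Let $C$ be a set of $k$ variables that contains a variable $i$ and another member of its group. By Lemma \ref{lem:support}(b), there is a function $R^*$ of $y_{C^c}$ such that $R^v=R^*$ whenever $C\subseteq S$. Write $\E_\delta$ for expectation when $\beta=\delta$ on $C^c$. Saturating $C$ with $\delta=0$ gives $\E_0[1-k/R^*]\le q_v$, that is, $\E_0[1/R^*]\ge(1-q_v)/k$.

Next, saturate $C\setminus\{i\}$, and take $\beta_i=0$ and $\delta>0$, so that $p_0=1$. By Lemma \ref{lem:support}(d), $i$ is selected if $|y_i|>v_k$. Hence $Q(v_k)\,\E_\delta[1/R^*]\le q_v/p$. As $\delta\to0$, the law of $y_{C^c}$ converges in total variation, so $Q(v_k)(1-q_v)/k\le q_v/p$.

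(ii) Saturate $k-1$ variables that meet $\min(k-1,m)$ groups, and let all other variables be null. These groups contain $n=d\min(k-1,m)-k+1$ null variables. By Lemma \ref{lem:support}(d), each of them is selected if $|y_i|>v_k$. The false discovery proportion $V^v/(k-1+V^v)$ increases with $V^v$, so (\ref{eq:binomial}) gives the first inequality. For the second, saturate $r-1$ variables in distinct groups. Each of the other $n=p-r+1$ variables is selected if $|y_i|>v_r+\kappa w_r$, and (\ref{eq:binomial}) applies with $k=r$.

(iii) Saturate $r-1$ whole groups and let the other $n=m-r+1$ groups be null. By Lemma \ref{lem:support}(d), a null group is selected if one of its entries exceeds $v_{(r-1)d+1}+\kappa w_r$ in magnitude. Apply (\ref{eq:binomial}) to the groups, with $k=r$.

It remains to derive (\ref{eq:necessary}). We have $\bar q_v\le2q_v$ and $\bar q_g\le2q_g$. For $2\le k\le m+1$, the first bound in (ii) is at most $2q_vk/\{(k-1)(d-1)\}\le8q_v/d$. For $m+1<k\le p/2$, it is at most $4q_vk/p$. The case $k=1$ follows from $v_1\ge v_2$. Now let $r\le m/4$ and $u=Q(v_r+\kappa w_r)$. Part (ii) gives $u\le4q_vr/p$. Since $v_r\ge v_{(r-1)d+1}$, part (iii) gives
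\[
\frac{du}{1+du}\le1-(1-u)^d\le\frac{8q_gr}{3m}\le\frac13.
\]
Hence $1+du\le3/2$ and $u\le4q_gr/p$.
\end{proof}

\subsection{Counterexamples.}\label{app:false}
The same device applies to the sequences in (\ref{eq:old}).

\begin{proof}[Proof of Proposition \ref{prop:false}]
(i) Saturate all variables but one null variable $i$. It is selected if $|y_i|>v_p$, so the limit inferior of the vFDR is at least $Q(v_p)/p$. This exceeds $q_v/p$, because $0\le v_p<Q^{-1}(q_v)$.

(ii) Let $G_1$ be null and saturate its complement. Put $c=F_{\mathrm{FN}}^{-1}(1-q_g)$. Any $d$ of the variable weights sum to at least $\sum_{k>p-d}v_k$, so (\ref{eq:old}) gives $\sum_{k>p-d}v_k+dw_m\le c$. If $G_1$ is not selected, then $S=G_1^c$. Testing closedness with the sign vector of $y^{(1)}$, and using Lemma \ref{lem:support}(d), we get
\[
\|y^{(1)}\|_1\le c\qquad\text{and}\qquad\|y^{(1)}\|_\infty\le c':=v_{p-d+1}+\sqrt d\,w_m.
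\]
Here $c'<c$, since $d\ge2$ and $w_m>0$. The first inequality fails with probability at least $q_g$, under either reading of $F_{\mathrm{FN}}$. Near the point $((c+c')/2,0,\dots,0)$, the first holds and the second fails. So the probability that at least one fails is strictly greater than $q_g$, and the limit inferior of the gFDR exceeds $q_g/m$.
\end{proof}

For the example in $\S$\ref{sec:sequences}, the $0.9$ quantile of $\chi_5^2$ exceeds $9.236$. So $w_m>0.4\sqrt{9.236/5}>0.543$, and $v_k^{\max}=Q^{-1}(k/10^4)-w_m$. With three saturated variables in each group, the proof of Theorem \ref{thm:lower}(ii) applies with $k=601$ and $n=400$. Here $v_{601}<1.34$ and $Q(1.34)>0.18$, so (\ref{eq:binomial}) gives the lower bound $72/673>0.106$. With one saturated variable in each group, $k=201$ and $n=800$. Here $v_{201}<1.79$ and $Q(1.79)>0.073$, which gives $58.4/259.4>0.22$.

\section{Sensitivity study}\label{app:sensitivity}
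\begin{proof}[Proof of Theorem \ref{thm:sens}]
Write $p_*=ss_0$ for the number of signals. We have $L\to\infty$ and $L\ge L_0$, and
\begin{equation}\label{eq:mustar}
\sqrt{s_0}\,(\mu^*-L_0)=L-L_0,\qquad\sqrt{s_0}\,\mu^*\ge L.
\end{equation}

(i) Let $\mu=(1+\varepsilon)\mu^*$, $\zeta_i=(|y_i|-a)_+$ and $\gamma=q_*/(6p)$. By (\ref{eq:flattails}) and $Q(x)\le e^{-x^2/2}$, we have $(a+\kappa w_r)^2\le2\log(1/(\gamma r))$ for all $r$. Fix $u>0$, let $\mathcal M$ be the set of unselected groups with $\|\zeta^{(j)}\|_2\ge u$, and put $n=|\mathcal M|$. Test the closedness of $S$ with the vector that has entries $\sign(y_i)\zeta_i/\|\zeta^{(j)}\|_2$ for $i\in G_j$, $j\in\mathcal M$, and zeros elsewhere. This gives $nu\le\sum_{r\le n}\kappa w_r$. If $n\ge1$, Jensen's inequality and $n!\ge(n/e)^n$ yield
\[
(a+u)^2\le\frac1n\sum_{r=1}^n(a+\kappa w_r)^2\le2\log\frac{e}{\gamma n}.
\]
So $n\le(e/\gamma)e^{-(a+u)^2/2}$ for every $y$.

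By Lemma \ref{lem:support}(d), a signal $i\in G_j$ is missed only if $|y_i|\le a$, or $\|\zeta^{(j)}\|_2<u$, or $j\in\mathcal M$. Moreover, $\|\zeta^{(j)}\|_2\ge s_0^{-1/2}\sum_l(\sign(\beta_l)y_l-a)$, where the sum is over the signals in $G_j$. The right side is Gaussian, with unit variance and mean at least $\sqrt{s_0}(\mu-a)$. We obtain the finite-sample bound
\begin{equation}\label{eq:finite}
1-\Sens\le\Phi(a-\mu)+\Phi\big(u-\sqrt{s_0}(\mu-a)\big)+\frac{6e}{q_*}\cdot\frac ps\,e^{-(a+u)^2/2}.
\end{equation}
By (\ref{eq:quantile}), $a=L_0+O(1)$, so (\ref{eq:mustar}) gives $\sqrt{s_0}(\mu-a)\ge L-L_0+\varepsilon L-O(1)$. Take $u=L-L_0+\varepsilon L/2$. Since $p/s=e^{L^2/2}$, all three terms of (\ref{eq:finite}) tend to zero.

(ii) Let $\mu=(1-\varepsilon)\mu^*$. Fix an integer $C\ge2$ and put $k_0=Cp_*$, which is eventually at most $m/4$. If $R^v>k_0$, the false discovery proportion exceeds $1-1/C$. Hence $\Prob(R^v>k_0)\le q_v/(1-1/C)$.

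Put $a'=Q^{-1}(\min(1,4/d))=L_0+O(1)$. By (\ref{eq:necessary}) and (\ref{eq:quantile}), $v_{k_0}\ge a'$ and $v_{k_0}+\kappa w_{k_0}\ge L-O(1)$, with constants that do not depend on the weights. Suppose that a signal $i\in G_j$ is selected and that $R^v\le k_0$, so that also $R^g\le k_0$. Adding $\delta\ge0$ to each entry of a positive vector raises its Euclidean norm by at least $\delta$. Using this with $\delta=v_{R^v}-a'$ in Lemma \ref{lem:support}(c), we find
\begin{equation}\label{eq:needed}
|y_i|>a'\qquad\text{and}\qquad\big\|(|y^{(j)}|-a')_+\big\|_2>v_{R^v}+\kappa w_{R^g}-a'\ge L-L_0-O(1).
\end{equation}

If $\sqrt{s_0}(\mu-a')\le-\varepsilon L/2$, the first event in (\ref{eq:needed}) has probability $o(1)$. Otherwise, (\ref{eq:mustar}) gives
\[
\sqrt{s_0}(\mu-a')_+\le\sqrt{s_0}(\mu-a')+\varepsilon L/2\le L-L_0-\varepsilon L/2+O(1).
\]
By the triangle inequality, the norm in (\ref{eq:needed}) is at most $\sqrt{s_0}(\mu-a')_++Y$, where $Y\ge0$ is given by
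\[
Y^2=\sum_{l\in G_j:\,\beta_l\ne0}(y_l-\beta_l)^2+\sum_{l\in G_j:\,\beta_l=0}(|y_l|-a')_+^2.
\]
By (\ref{eq:shift}), $\E Y^2\le s_0+2dQ(a')\le s_0+8$. The second event in (\ref{eq:needed}) requires $Y\ge\varepsilon L/2-O(1)$, so it has probability $o(1)$. In both cases $\Sens\le q_v/(1-1/C)+o(1)$, and $C$ is arbitrary.

(iii) We use a block prior of the kind found in \cite{Su2016} and \cite{Abraham2024}. Form $s$ disjoint blocks of $n=\lfloor m/s\rfloor$ groups. Independently in each block, choose one group uniformly and set its first $s_0$ entries to $\mu=(1-\varepsilon)\mu^*$. All other entries of $\beta$ are zero. Let $Y_j$ be $s_0^{-1/2}$ times the sum of the first $s_0$ entries of $y^{(j)}$, and put $\nu=\sqrt{s_0}\,\mu$. The assumption on $d$ gives $\nu\le(1-\varepsilon/2)\sqrt{2\log n}$ eventually.

For a group $j$ in a block, the posterior probability of being active is $\pi_j=e^{\nu Y_j}/\sum_he^{\nu Y_h}$, where the sum is over that block. For the remaining groups, $\pi_j=0$. With probability tending to one, the active group of a given block has $Y_j\le(1-\varepsilon/4)\sqrt{2\log n}$. The number of inactive groups of the block that lie above this level is binomial, with mean tending to infinity. So the value of $\pi_j$ at the active group tends to zero in probability.

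Fix $C>1$, and let $\mathrm{TP}$ be the number of signals that the rule selects. For every outcome,
\[
\frac{\mathrm{TP}}{p_*}-\frac{V^v}{\max(R^v,1)}\le\frac1C+\frac{\mathrm{TP}}{p_*}\,\one\{R^v\le Cp_*\}.
\]
The expected number of signals in groups with $\pi_j>C^{-2}$ is $o(p_*)$. Given $y$ and the selected set, the expected number of selected signals in the other groups is at most $C^{-2}R^v$. The prior average of $\Sens-\vFDR$ is therefore at most $2/C+o(1)$. Some $\beta$ in the support of the prior does not exceed this average, and $C$ is arbitrary.

(iv) Suppose that BH selects exactly $k\ge4p_*$ variables. Then at least $3k/4$ null variables have $Q(|y_i|)\le k/(2p)$. Their number is binomial with mean at most $k/2$, so the Chernoff bound shows that this has probability at most $e^{-k/24}$. With $k_0=\lceil L\rceil p_*$, summing over $k>k_0$ gives $\Prob(R^v>k_0)\to0$. If $R^v\le k_0$, then by (\ref{eq:quantile}) every selected variable has $|y_i|\ge Q^{-1}(k_0/(2p))=L-O(1)$. A signal with $|\beta_i|\le(1-\varepsilon)L$ reaches this level with probability $o(1)$. Hence $\Sens\to0$.
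\end{proof}

\end{document}
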